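\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qv}{\langle B\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A short proof of the relationship between maximum principle and dynamic programming principle under convex expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. In this paper, we give a shorter proof of the two theorems of Li and Hu that connect the maximum principle (MP) with the dynamic programming principle (DPP) for a one-dimensional forward-backward control system under a convex expectation dominated by $G$-expectation. We keep their assumptions. The maximizing probabilities are identified with the subgradients of one real-valued convex functional. This gives a supermartingale property, which settles the case of a smooth value function. It also expresses the extreme values of the adjoint processes as monotone limits of difference quotients. The inclusions for the first-order sub-jet and super-jet then follow at any fixed time, on the set where the optimal cost equals the value function, without passing to the limit in any sequence of probabilities.

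\section{Introduction}

The adjoint process of a stochastic control problem is expected to be the spatial gradient of the value function along an optimal trajectory. When the value function is not differentiable, sub-jets and super-jets take the place of the gradient (see \cite{NSW,YZ} for the theory under one probability). Under Peng's $G$-expectation $\hE$ \cite{Peng}, which models uncertain volatility, there is a nondominated family $\cP$ of probabilities \cite{DHP,HP}, and each has its own adjoint process. Hu and Ji \cite{HJ} proved the MP in this setting. Li \cite{Li} related it to the DPP, treating nonsmooth value functions at the initial time.

For a convex $\tilde G$-expectation $\tE$ dominated by $\hE$, the DPP is due to Hu, Ji and Li \cite{HJL} and the MP to Li and Hu \cite{LH1}. The control system considered here is
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dX_s^u=h(s,X_s^u,u_s)d\qv_s+\sigma(s,X_s^u,u_s)dB_s,\quad X_0^u=x_0\in\mathbb{R},\\[2pt]
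Y_s^u=\tE_s\big[\Phi(X_T^u)+\int_s^Tg(r,X_r^u,Y_r^u,u_r)d\qv_r\big],
\end{array}\right.
\end{equation}
and the cost $Y_0^u$ is to be minimized. Let $(X^*,Y^*)$ be an optimal trajectory and let $V$ be the value function. Under assumptions (A1)-(A2) below, Li and Hu \cite{LH2} proved two theorems. The first says that, if $V$ and $\tilde G$ are smooth enough, then $Y_t^*=V(t,X_t^*)$ and the adjoint process is $\partial_xV(t,X_t^*)$ under suitable probabilities. The second needs no smoothness of $V$. It says that, if $Y_t^*=V(t,X_t^*)$, $P$-a.s., then
\[
D_x^{1,-}V(t,X_t^*)\subseteq[\underline p_t,\bar p_t],\quad P\text{-a.s.},
\]
and that $\bar p_t\in D_x^{1,+}V(t,X_t^*)$ when $\underline p_t=\bar p_t$. Here $\underline p_t$ and $\bar p_t$ are the essential bounds of the adjoint variables $p_t^Q$, as $Q$ ranges over the maximizing probabilities that agree with $P$ up to time $t$.

The only proof of these theorems known to us is that of \cite{LH2}, and it has two demanding parts. One is the study of maximizing probabilities. It relies on the representation theorem for $\tE_t$, the pasting of probabilities, and the cocycle identity and lower semicontinuity of the penalty. We use none of these. The maximizing probabilities are the subgradients of $\xi\mapsto E_P[\tE_t[\xi]]$, so the Hahn--Banach theorem provides them. One application of convexity gives the supermartingale property needed to linearize the backward equation.

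The other part is the almost sure convergence of $p_t^{Q_\varepsilon}$, where $Q_\varepsilon$ is maximizing for the initial state $X_t^*+\varepsilon$. In \cite{LH2} it is obtained from estimates for pairs of perturbations, an approximate monotonicity in $\varepsilon$, weakly convergent subsequences and Fatou's lemma. We do not need this convergence. The subgradient inequality bounds $p_t^{Q_\varepsilon}$ on the relevant side, up to $O(|\varepsilon|)$, by a difference quotient of $\tE_t$ in which $Q_\varepsilon$ does not appear. These quotients converge because they are monotone.

Several ingredients come from earlier work. From \cite{LH2} we keep the perturbation by rational $\varepsilon$, the choice of $Q_\varepsilon$, formula (\ref{pQ}) and the It\^o computations in the smooth case. A separation argument at time $0$ appears in Theorem 3.1 of \cite{LH1}, and our summation by parts condenses the discretization used in \cite{LH1,LH2}. Proposition \ref{p1}(i) is a penalty-free analogue of the supermartingale property of F\"ollmer and Penner \cite{FP}. Proposition \ref{p2} is a conditional form of the classical max formula of convex analysis. Bounding nearby subgradients by a fixed difference quotient is also a classical idea (compare Theorems 23.4 and 24.5 in \cite{R}).

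Section 2 fixes the setting and states the basic facts that we use. In Section 3, we prove two propositions on maximizing probabilities, and then treat the smooth and the nonsmooth case in turn.

\section{Preliminaries}

We follow the notation of \cite{LH2} and refer to \cite{Peng} for $G$-stochastic calculus. Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\mathbb{R})$ and let $\cF_t=\sigma(B_s:s\le t)$. The space $Lip(\Omega_t)$ consists of the bounded Lipschitz functions of finitely many $B_s$, $s\le t$. Let $(\hE_t)$ be the $G$-expectation for $G(a)=\frac12(\bar\sigma^2a^+-\underline\sigma^2a^-)$, where $\bar\sigma\ge\underline\sigma>0$. We write $L_G^k(\Omega_t)$ for the completion of $Lip(\Omega_t)$ under $(\hE[|\cdot|^k])^{1/k}$. The step processes $\sum_i\theta_iI_{[t_i,t_{i+1})}$ with $\theta_i\in Lip(\Omega_{t_i})$ form $M_G^0(0,T)$, whose completion under $(\hE[\int_0^T|\cdot|^kds])^{1/k}$ is $M_G^k(0,T)$.

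\begin{theorem}[\cite{DHP,HP}]\label{rep}
There is a unique convex, weakly compact set $\cP$ of probabilities on $(\Omega_T,\cF_T)$ for which $\hE[\xi]=\sup_{P\in\cP}E_P[\xi]$, $\xi\in L_G^1(\Omega_T)$.
\end{theorem}

Consequently, every linear functional $\ell\le\hE$ on $L_G^1(\Omega_T)$ is $E_Q$ for some $Q\in\cP$. Indeed, $\{E_Q:Q\in\cP\}$ is convex and compact for pointwise convergence on the dense subspace $Lip(\Omega_T)$. If $\ell$ were outside this set, separation would give a $\xi$ with $\ell(\xi)>\hE[\xi]$.

``Quasi-surely'' (q.s.) means outside a measurable set that is null for all $P\in\cP$. Under each $P\in\cP$, $B$ is a martingale with $d\qv_s=\gamma_sds$ and $\underline\sigma^2\le\gamma_s\le\bar\sigma^2$.

Fix a convex nondecreasing function $\tilde G$ with $\tilde G(0)=0$ and $\tilde G(a)-\tilde G(a')\le G(a-a')$. Peng's $\tilde G$-expectation $\tE_s:L_G^1(\Omega_T)\to L_G^1(\Omega_s)$, with $\tE=\tE_0$, has the following properties.
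\begin{description}
\item[(E1)] $\tE_s[0]=0$ and $\tE_s[\xi]-\tE_s[\eta]\le\hE_s[\xi-\eta]$. In particular, $\tE_s$ is monotone.
\item[(E2)] $\tE_s[\tE_r[\xi]]=\tE_s[\xi]$ for $s\le r$, and $\tE_s[\xi+\zeta]=\tE_s[\xi]+\zeta$ for $\zeta\in L_G^1(\Omega_s)$.
\item[(E3)] $\tE_s[(1-\theta)\xi+\theta\eta]\le(1-\theta)\tE_s[\xi]+\theta\tE_s[\eta]$ for $\theta\in Lip(\Omega_s)$ with $0\le\theta\le1$.
\item[(E4)] $s\mapsto\tE_s[\xi]$ is continuous in $L_G^1(\Omega_T)$.
\end{description}
On $Lip(\Omega_T)$ these are read from the construction, which freezes the path up to time $s$ and solves $\partial_tw=\tilde G(\partial_{xx}^2w)$ for each later increment. They extend by density. For $a,Z\in M_G^2(0,T)$, put $K_s(a)=\frac12\int_0^sa_rd\qv_r-\int_0^s\tilde G(a_r)dr$. Then
\begin{equation}\label{K}
\tE_s\Big[\int_0^TZ_rdB_r+K_T(a)\Big]=\int_0^sZ_rdB_r+K_s(a)
\end{equation}
(cf.\ Lemma 5.7 in \cite{HJL}). For step processes this reduces to $\tE[zB_r+\frac a2\qv_r]=\tilde G(a)r$ with $a,z\in\mathbb{R}$, and the general case follows from (E1).

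For $P\in\cP$, $t\in[0,T]$ and $\xi\in L_G^1(\Omega_T)$, let $\cP(t,P)$ be the set of $Q\in\cP$ that agree with $P$ on $\cF_t$. The penalty of such a $Q$ and the set of maximizing probabilities are
\begin{align*}
\alpha_t^T(Q)&=\esssup_{\eta\in L_G^1(\Omega_T)}\big(E_Q[\eta|\cF_t]-\tE_t[\eta]\big),\\
\cP_\xi^*(t,P)&=\{Q\in\cP(t,P):E_Q[\xi|\cF_t]-\alpha_t^T(Q)=\tE_t[\xi],\ P\text{-a.s.}\},
\end{align*}
where the essential supremum is taken under $P$. Membership in $\cP_\xi^*(t,P)$ just says that $\eta=\xi$ attains this supremum, that is,
\begin{equation}\label{sub}
E_Q[\eta-\xi|\cF_t]\le\tE_t[\eta]-\tE_t[\xi],\quad P\text{-a.s., for every }\eta\in L_G^1(\Omega_T).
\end{equation}
For $t=0$ the set does not depend on $P$, and we write $\cP_\xi^*$.

We turn to the system (\ref{sys}). Controls are processes in $M_G^2$ with values in a nonempty convex compact set $U\subset\mathbb{R}^m$. The real-valued coefficients $h(s,x,v)$, $\sigma(s,x,v)$, $g(s,x,y,v)$ and $\Phi(x)$ are continuous and satisfy the assumptions of \cite{LH2}:
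\begin{description}
\item[(A1)] Their first derivatives in $(x,y,v)$ exist and are jointly continuous.
\item[(A2)] For some $L>0$, $|h_x|+|h_v|+|\sigma_x|+|\sigma_v|+|g_y|\le L$ and $|g_x|+|g_v|+|\Phi_x|\le L(1+|x|+|v|)$.
\end{description}

Let $(X^{t,\zeta,u},Y^{t,\zeta,u})$ solve (\ref{sys}) on $[t,T]$ with initial state $\zeta\in\bigcap_kL_G^k(\Omega_t)$. For the moment, abbreviate it to $(X,Y)$, and let $(X',Y')$ correspond to $\zeta'$ and the same control. The classical SDE estimates give, for $Q\in\cP$, $k\ge2$ and $s\in[t,T]$,
\begin{equation}\label{estX}
E_Q[|X_s|^k|\cF_t]\le C(1+|\zeta|^k),\qquad E_Q[|X_s-X_s'|^k|\cF_t]\le C|\zeta-\zeta'|^k,
\end{equation}
with $C$ independent of $Q,t,s,u,\zeta,\zeta'$. For $k=2$ the same bounds hold under $\hE_t$ (Theorem 3.2 in \cite{HJL}). By (E1), (A2) and the Gronwall inequality under $\hE$ (Theorem 3.10 in \cite{HJPS}),
\[
|Y_t-Y_t'|\le C\hE_t\Big[D_T+\int_t^TD_sds\Big],\qquad D_s=(1+|X_s|+|X_s'|)|X_s-X_s'|,
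\]
and $|Y_t|$ obeys the same bound with $D_s=1+|X_s|^2$. Hence
\begin{equation}\label{estY}
|Y_t|\le C(1+|\zeta|^2),\qquad|Y_t-Y_t'|\le C(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|,\quad\text{q.s.}
\end{equation}
By uniqueness, (\ref{estY}) also holds at each $s\in[t,T]$, with $X_s,X_s'$ in place of $\zeta,\zeta'$. In particular, $X$ and $Y$ have moments of all orders. Approximation by bounded Lipschitz functions then shows that any continuous function of $(s,X_s,Y_s,u_s)$ with polynomial growth lies in every $M_G^k$. Likewise, such a function of $X_s$ lies in every $L_G^k$.

The value function is the quasi-sure essential infimum $V(t,x)=\essinf_uY_t^{t,x,u}$. We take the following background result from \cite{HJL}, in the form in which \cite{LH2} uses it.

\begin{theorem}[\cite{HJL}]\label{dpp}
Under (A1)-(A2), the function $V$ is deterministic. For each $t$, $V(0,x_0)$ is the infimum over $u$ of the initial value of the backward equation in (\ref{sys}) on $[0,t]$ with terminal value $V(t,X_t^u)$. Moreover, $V$ is a viscosity solution of
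\begin{equation}\label{hjb}
\partial_tV+\min_{v\in U}\tilde G(\bar F(t,x,v))=0,\qquad V(T,\cdot)=\Phi,
\end{equation}
where $\bar F(t,x,v)=\sigma^2(t,x,v)\partial_{xx}^2V+2h(t,x,v)\partial_xV+2g(t,x,V,v)$.
\end{theorem}

By (\ref{estY}), $V(t,\cdot)$ is continuous, and q.s.\ we have $V(t,x)\le Y_t^{t,\zeta,u}+C(1+|x|+|\zeta|)|x-\zeta|$ for all rational $x$. Letting $x\to\zeta(\omega)$ gives
\begin{equation}\label{VY}
V(t,\zeta)\le Y_t^{t,\zeta,u},\quad\text{q.s.}
\end{equation}

Let $u^*$ be an optimal control with trajectory $(X^*,Y^*)$, so that $Y_0^*=V(0,x_0)$. Put
\[
\xi_t^*=\Phi(X_T^*)+\int_t^Tg(s,X_s^*,Y_s^*,u_s^*)d\qv_s,\qquad\cP^*(t,P)=\cP_{\xi_t^*}^*(t,P),\qquad\cP^*=\cP^*_{\xi_0^*}.
\]
We write $h_x(s)$, $\sigma_x(s)$, $g_x(s)$, $g_y(s)$ for the derivatives along $(X^*,Y^*,u^*)$. Under each $Q\in\cP$, the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{array}{l}
dp_s=-\{[h_x(s)+g_y(s)]p_s+\sigma_x(s)q_s+g_x(s)\}d\qv_s+q_sdB_s+dN_s,\\
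p_T=\Phi_x(X_T^*),
\end{array}\right.
\end{equation}
has a unique square integrable solution $(p^Q,q^Q,N^Q)$, in which $N^Q$ is a martingale starting from $0$ and orthogonal to $B$ \cite{EH}. As in \cite{LH2}, $p_t^Q$ is $\cF_t$-measurable, so it is defined $P$-a.s.\ for $Q\in\cP(t,P)$. (If (\ref{adj}) is solved in the right-continuous augmented filtration, $p_t^Q$ stands for the conditional expectation given $\cF_t$ of the solution at time $t$.) The Hamiltonian is $H(s,x,y,v,p,q)=h(s,x,v)p+\sigma(s,x,v)q+g(s,x,y,v)$.

\section{Main results}

In the first two propositions, $t\in[0,T]$, $P\in\cP$ and $\xi\in L_G^1(\Omega_T)$ are fixed, and
\[
\rho(\eta):=E_P[\tE_t[\eta]],\qquad\eta\in L_G^1(\Omega_T).
\]
This functional is real-valued and convex.

\begin{proposition}\label{p1}
For $\eta\in L_G^1(\Omega_T)$, write $\Delta_s=\tE_s[\eta]-\tE_s[\xi]$.
\begin{description}
\item[(i)] For $Q\in\cP(t,P)$, the following are equivalent:

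(a) $Q\in\cP_\xi^*(t,P)$;

(b) $E_Q[\zeta]\le\rho(\xi+\zeta)-\rho(\xi)$ for every $\zeta\in L_G^1(\Omega_T)$;

(c) for every $\eta$, $\Delta$ is a $Q$-supermartingale on $[t,T]$.

\item[(ii)] Let $Q\in\cP_\xi^*(t,P)$ and $\tau\in[t,T]$. Suppose that
\[
\Delta_s=W_s+\int_t^s(b_rW_r+c_r)d\qv_r,\qquad s\in[t,\tau],
\]
where $W,b,c$ are progressively measurable, $b$ is bounded, and $W,c$ are $dr\times Q$-integrable. Put $\Lambda_s=\exp(\int_t^sb_rd\qv_r)$. Then $S_s=\Lambda_sW_s+\int_t^s\Lambda_rc_rd\qv_r$ is a $Q$-supermartingale on $[t,\tau]$.
\end{description}
\end{proposition}

\begin{proof}
(i) Taking expectations in (\ref{sub}) shows that (a) implies (b). The supermartingale inequality between $t$ and $T$ is (\ref{sub}), so (c) implies (a).

Assume (b). Take $t\le s\le r\le T$ and $\theta\in Lip(\Omega_s)$ with $0\le\theta\le1$, and put $\zeta=\theta(\Delta_r-\Delta_s)$. By (E2) and (E3),
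\[
\tE_s[\xi+\zeta]=\tE_s\big[(1-\theta)\tE_r[\xi]+\theta\tE_r[\eta]\big]-\theta\Delta_s\le\tE_s[\xi].
\]
Hence $\rho(\xi+\zeta)\le\rho(\xi)$, and (b) gives $E_Q[\theta(\Delta_r-\Delta_s)]\le0$. Every $I_A$ with $A\in\cF_s$ is a $Q$-a.s.\ limit of such $\theta$, so (c) holds.

(ii) Ordinary integration by parts, applied to $\Lambda$ and the absolutely continuous process $\Delta-W$, gives $S_s=\Lambda_s\Delta_s-\int_t^s\Delta_rd\Lambda_r$. For a partition $(s_i)$ of $[s,r]\subseteq[t,\tau]$,
\[
\sum_i\Lambda_{s_i}(\Delta_{s_{i+1}}-\Delta_{s_i})=\Lambda_r\Delta_r-\Lambda_s\Delta_s-\sum_i\Delta_{s_{i+1}}(\Lambda_{s_{i+1}}-\Lambda_{s_i}).
\]
By (c), the left side has nonpositive conditional expectation given $\cF_s$. The paths of $\Lambda$ are uniformly Lipschitz, so by (E4) the right side tends to $S_r-S_s$ in $L^1(Q)$ as the mesh tends to $0$.
\end{proof}

Given $\Gamma\in L_G^1(\Omega_T)$, define
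\begin{equation}\label{d}
d_\lambda=\frac{\tE_t[\xi+\lambda\Gamma]-\tE_t[\xi]}{\lambda}\quad(\lambda\ne0),\qquad d^\pm=\lim_{n\to\infty}d_{\pm1/n}.
\end{equation}
The limits exist q.s., because $d_\lambda$ is nondecreasing in $\lambda$ by (E3) and $|d_\lambda|\le\hE_t[|\Gamma|]$ by (E1).

\begin{proposition}\label{p2}
The set $\cP_\xi^*(t,P)$ is nonempty. Every $Q$ in it satisfies
\[
d^-\le E_Q[\Gamma|\cF_t]\le d^+,\quad P\text{-a.s.},
\]
and each of the two bounds is attained $P$-a.s.\ by some $Q\in\cP_\xi^*(t,P)$.
\end{proposition}

\begin{proof}
The bounds follow from (\ref{sub}) with $\eta=\xi\pm\Gamma/n$. Since $\rho$ is convex, its directional derivative $\rho'(\zeta)=\lim_{\lambda\downarrow0}\lambda^{-1}(\rho(\xi+\lambda\zeta)-\rho(\xi))$ is finite and sublinear. The Hahn--Banach theorem gives a linear functional $\ell\le\rho'$ with $\ell(\Gamma)=\rho'(\Gamma)$. For every $\zeta\in L_G^1(\Omega_T)$,
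\[
\ell(\zeta)\le\rho(\xi+\zeta)-\rho(\xi)\le E_P[\hE_t[\zeta]]\le\hE[\zeta].
\]
Thus $\ell=E_Q$ for some $Q\in\cP$. Taking $\pm\zeta\in Lip(\Omega_t)$ in this chain shows that $Q\in\cP(t,P)$. The first inequality is condition (b), so $Q\in\cP_\xi^*(t,P)$. By dominated convergence,
\[
E_P[E_Q[\Gamma|\cF_t]]=\ell(\Gamma)=\rho'(\Gamma)=E_P[d^+].
\]
The upper bound is therefore an equality for this $Q$. For the lower bound, replace $\Gamma$ by $-\Gamma$.
\end{proof}

We can now treat the smooth case, which is Theorem 3.1 of \cite{LH2}.

\begin{theorem}\label{smooth}
Assume (A1)-(A2) and let $u^*$ be optimal. Suppose that $V\in C^{1,2}$ and that $\partial_{xx}^2V$ has polynomial growth in $x$. Put $\bar F_s=\bar F(s,X_s^*,u_s^*)$ and
\[
\bar\cP^*=\{P\in\cP:E_P[K_T(\bar F)]=\alpha_0^T(P)\}.
\]
\begin{description}
\item[(i)] $\bar\cP^*$ is a nonempty subset of $\cP^*$. For each $P^*\in\bar\cP^*$, $ds\times P^*$-a.e.,
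\[
Y_s^*=V(s,X_s^*),\qquad-\partial_tV(s,X_s^*)=\tilde G(\bar F_s)=\min_{v\in U}\tilde G(\bar F(s,X_s^*,v)).
\]
\item[(ii)] Suppose also that $\tilde G'$, $\partial_{tx}^2V$ and $\partial_{xxx}^3V$ are continuous. For each $P^*\in\bar\cP^*$, the solution of (\ref{adj}) under $P^*$ satisfies, $ds\times P^*$-a.e.,
\begin{gather*}
p_s=\partial_xV(s,X_s^*),\qquad q_s=\partial_{xx}^2V(s,X_s^*)\sigma(s,X_s^*,u_s^*),\qquad N_s=0,\\
H_v(s,X_s^*,Y_s^*,u_s^*,p_s,q_s)(v-u_s^*)\ge0\quad\text{for all }v\in U.
\end{gather*}
\end{description}
\end{theorem}

\begin{proof}
(i) Equation (\ref{hjb}) holds classically, so $V$, $\partial_xV$ and $\partial_tV$ all have polynomial growth, and $\Sigma_s:=\partial_tV(s,X_s^*)+\tilde G(\bar F_s)\ge0$. Put $\bar Y_s=V(s,X_s^*)$ and
\[
\bar\xi=\bar Y_0+\int_0^T\partial_xV(s,X_s^*)\sigma(s,X_s^*,u_s^*)dB_s+K_T(\bar F).
\]
By (\ref{K}) and It\^o's formula,
\[
\tE_s[\bar\xi]=\bar Y_s+\int_0^sg(r,X_r^*,\bar Y_r,u_r^*)d\qv_r-\int_0^s\Sigma_rdr.
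\]
Since $E_P[\bar\xi]-\tE[\bar\xi]=E_P[K_T(\bar F)]$, we have $\bar\cP^*=\cP_{\bar\xi}^*$. This set is nonempty by Proposition \ref{p2}.

Fix $P^*\in\bar\cP^*$. Apply Proposition \ref{p1}(ii) on $[0,T]$ with $\xi=\bar\xi$, $\eta=\xi_0^*$ and
\begin{equation}\label{b}
W=Y^*-\bar Y,\qquad b_s=\int_0^1g_y(s,X_s^*,\bar Y_s+\lambda W_s,u_s^*)d\lambda,\qquad c=\Sigma/\gamma.
\end{equation}
Here $W_0=0$ and $c\ge0$, and $W\ge0$ by (\ref{VY}). So $S$ is a nonnegative supermartingale starting from $0$, and it vanishes. Hence $W=\Sigma=0$, $ds\times P^*$-a.e., which together with (\ref{hjb}) gives the stated identities. It also follows that $\xi_0^*-\bar\xi=\Delta_T=0$, $P^*$-a.s. As $\tE[\xi_0^*]=\tE[\bar\xi]$, we conclude that $P^*\in\cP^*$.

(ii) For $\theta\in M_G^0(0,T)$ and $\lambda\in\mathbb{R}$, (\ref{K}) and the definition of the penalty give
\[
E_{P^*}[K_T(\bar F+\lambda\theta)]\le\alpha_0^T(P^*)=E_{P^*}[K_T(\bar F)].
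\]
Since $\tilde G'$ is bounded, we may differentiate at $\lambda=0$ and get $E_{P^*}[\int_0^T\theta_s(\gamma_s-2\tilde G'(\bar F_s))ds]=0$. By density, $\gamma_s=2\tilde G'(\bar F_s)$, $ds\times P^*$-a.e.

By (\ref{hjb}) and (i), the function $(x,v)\mapsto\partial_tV(s,x)+\tilde G(\bar F(s,x,v))$ attains its minimum over $\mathbb{R}\times U$ at $(X_s^*,u_s^*)$. The first-order conditions at this point are
\[
\partial_{tx}^2V+\tfrac12\gamma_s\partial_x\bar F=0,\qquad\partial_v\bar F\,(v-u_s^*)\ge0\quad(v\in U).
\]
Define $p$ and $q$ by the formulas in the statement. At the same point,
\begin{align*}
\tfrac12\partial_x\bar F&=\tfrac12\sigma^2\partial_{xxx}^3V+h\,\partial_{xx}^2V+[h_x(s)+g_y(s)]p_s+\sigma_x(s)q_s+g_x(s),\\
\tfrac12\partial_v\bar F&=H_v(s,X_s^*,Y_s^*,u_s^*,p_s,q_s).
\end{align*}
By the first condition, It\^o's formula for $\partial_xV(s,X_s^*)$ becomes (\ref{adj}) with $N=0$. This solution is square integrable, so it is the unique one. The second condition is the inequality for $H_v$.
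\end{proof}

For the nonsmooth case, put $\tilde\cP_t^*=\{P\in\cP:Y_t^*=V(t,X_t^*),\ P\text{-a.s.}\}$. Li and Hu showed that this set is nonempty, and the preceding argument recovers that fact.

\begin{proposition}
Assume (A1)-(A2) and let $u^*$ be optimal. Then $\tilde\cP_t^*\ne\emptyset$ for each $t\in[0,T]$.
\end{proposition}

\begin{proof}
Let $\bar Y$ now solve the backward equation along $(X^*,u^*)$ on $[0,t]$ with $\bar Y_t=V(t,X_t^*)$. Put $\xi=\bar Y_t+\int_0^tg(s,X_s^*,\bar Y_s,u_s^*)d\qv_s$ and choose $Q\in\cP_\xi^*$. Apply Proposition \ref{p1}(ii) on $[0,t]$ with $\eta=\xi_0^*$, $c=0$, and $W,b$ as in (\ref{b}). With Theorem \ref{dpp}, it gives $E_Q[\Lambda_tW_t]\le V(0,x_0)-\bar Y_0\le0$. Since $W_t\ge0$ by (\ref{VY}), we get $Q\in\tilde\cP_t^*$.
\end{proof}

Recall that $a\in D_x^{1,+}V(t,x)$ means $V(t,x+\varepsilon)\le V(t,x)+a\varepsilon+o(|\varepsilon|)$ as $\varepsilon\to0$. The sub-jet $D_x^{1,-}V(t,x)$ is defined by the reverse inequality. The next result contains Theorem 3.5 of \cite{LH2} and its corollary.

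\begin{theorem}\label{main}
Assume (A1)-(A2) and let $u^*$ be optimal. Fix $t\in[0,T]$ and $P\in\cP$, and define under $P$
\[
\underline p_t=\essinf_{Q\in\cP^*(t,P)}p_t^Q,\qquad\bar p_t=\esssup_{Q\in\cP^*(t,P)}p_t^Q.
\]
Then, $P$-a.s.\ on $\{Y_t^*=V(t,X_t^*)\}$,
\begin{equation}\label{jets}
D_x^{1,-}V(t,X_t^*)\subseteq[\underline p_t,\bar p_t],\qquad\text{and}\qquad\bar p_t\in D_x^{1,+}V(t,X_t^*)\ \text{ whenever }\underline p_t=\bar p_t.
\end{equation}
In particular, (\ref{jets}) holds $P$-a.s.\ for each $P\in\tilde\cP_t^*$.
\end{theorem}

\begin{proof}
We proceed in three steps.

\medskip
Step 1: $\underline p_t$ and $\bar p_t$ are limits of difference quotients.

Let $J$ solve $dJ_s=h_x(s)J_sd\qv_s+\sigma_x(s)J_sdB_s$ with $J_t=1$, and put
\[
\Lambda_s=\exp\Big(\int_t^sg_y(r)d\qv_r\Big),\qquad\Gamma=\Lambda_T\Phi_x(X_T^*)J_T+\int_t^T\Lambda_sg_x(s)J_sd\qv_s.
\]
The coefficients $h_x,\sigma_x,g_y$ are bounded elements of $M_G^2$. Hence $\Lambda$ is bounded, $\sup_s|J_s|$ has moments of all orders, and $\Gamma\in L_G^1(\Omega_T)$. By It\^o's formula, $\Lambda_sJ_sp_s^Q+\int_t^s\Lambda_rg_x(r)J_rd\qv_r$ is a $Q$-martingale. Therefore
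\begin{equation}\label{pQ}
p_t^Q=E_Q[\Gamma|\cF_t],\quad P\text{-a.s., for }Q\in\cP(t,P).
\end{equation}
Define $d_\lambda$ and $d^\pm$ by (\ref{d}) with this $\Gamma$ and $\xi=\xi_t^*$. Proposition \ref{p2} gives
\begin{equation}\label{pd}
\underline p_t=d^-,\qquad\bar p_t=d^+,\quad P\text{-a.s.}
\end{equation}

\medskip
Step 2: Linearization under one probability.

Fix an integer $n\ge1$ and $0<|\varepsilon|\le1$. Let $\Theta^\varepsilon=(X^\varepsilon,Y^\varepsilon)$ solve (\ref{sys}) on $[t,T]$ with control $u^*$ and initial state $X_t^*+\varepsilon$. Put $\Theta^*=(X^*,Y^*)$, $\hat\Theta=(\hat X,\hat Y)=\Theta^\varepsilon-\Theta^*$ and
\[
\xi^\varepsilon=\Phi(X_T^\varepsilon)+\int_t^Tg(s,\Theta_s^\varepsilon,u_s^*)d\qv_s.
\]
By Proposition \ref{p2}, we can choose $Q\in\cP_{\xi^\varepsilon}^*(t,P)$. Write $\|\cdot\|_k=(E_Q[|\cdot|^k|\cF_t])^{1/k}$. The letter $\kappa$ denotes a quantity $C(1+|X_t^*|)^C$, where $C$ may vary but does not depend on $n$, $\varepsilon$, $Q$ or $s$. By (\ref{estX}), (\ref{estY}) and (A2),
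\begin{equation}\label{mom}
\|\Theta_s^*\|_8\le\kappa,\qquad\|\hat\Theta_s\|_4\le\kappa|\varepsilon|,\qquad\|\xi^\varepsilon-\xi_t^*\|_1\le\kappa|\varepsilon|.
\end{equation}

Regard each $f\in\{h,\sigma,g,\Phi\}$ as a function of $(s,z,v)$, where $z=(x,y)$. There is a constant $C_n$ such that, for all $s,z,w,v$,
\begin{equation}\label{mod}
|f_z(s,z+w,v)-f_z(s,z,v)|\le\tfrac1n(1+|z|^2)+C_n|w|.
\end{equation}
Indeed, the left side is at most $C(1+|z|+|w|)$, which suffices for $z$ outside a large ball. For $z$ in the ball, uniform continuity gives a $\delta>0$ such that the left side is at most $1/n$ when $|w|\le\delta$. When $|w|>\delta$, the growth bound is at most a constant times $|w|$.

Consider the Taylor remainders
\[
R_f(s)=f(s,\Theta_s^\varepsilon,u_s^*)-f(s,\Theta_s^*,u_s^*)-f_z(s,\Theta_s^*,u_s^*)\hat\Theta_s.
\]
By (\ref{mod}), $|R_f(s)|\le\frac1n(1+|\Theta_s^*|^2)|\hat\Theta_s|+C_n|\hat\Theta_s|^2$. So (\ref{mom}) and H\"older's inequality give
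\[
\|R_f(s)\|_2\le\kappa\phi_n(\varepsilon),\qquad\text{where }\phi_n(\varepsilon)=|\varepsilon|/n+C_n\varepsilon^2.
\]
The process $\hat X-\varepsilon J$ starts from $0$ and solves the equation of $J$ with the extra terms $R_hd\qv+R_\sigma dB$. By It\^o's isometry and Gronwall's lemma,
\[
\|\hat X_s-\varepsilon J_s\|_2\le\kappa\phi_n(\varepsilon).
\]

By (E2), for $s\in[t,T]$,
\[
\tE_s[\xi_t^*]-\tE_s[\xi^\varepsilon]=-\hat Y_s-\int_t^s\big(g_y(r)\hat Y_r+g_x(r)\hat X_r+R_g(r)\big)d\qv_r.
\]
Apply Proposition \ref{p1}(ii) with $\xi=\xi^\varepsilon$, $\eta=\xi_t^*$, $W=-\hat Y$, $b=g_y$ and $c=-g_x\hat X-R_g$. Together with the last two estimates, it yields, $P$-a.s.,
\begin{align}
\hat Y_t&\le E_Q\Big[\Lambda_T\big(\Phi_x(X_T^*)\hat X_T+R_\Phi(T)\big)+\int_t^T\Lambda_s\big(g_x(s)\hat X_s+R_g(s)\big)d\qv_s\Big|\cF_t\Big]\nonumber\\
&\le\varepsilon E_Q[\Gamma|\cF_t]+\kappa\phi_n(\varepsilon).\label{lin}
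\end{align}

\medskip
Step 3: Elimination of $Q$.

Let $\lambda=\operatorname{sgn}(\varepsilon)/n$. Use (\ref{sub}) with $\xi=\xi^\varepsilon$ and $\eta=\xi_t^*+\lambda\Gamma$, and then (\ref{mom}):
\[
\lambda E_Q[\Gamma|\cF_t]\le\lambda d_\lambda-\hat Y_t+E_Q[\xi^\varepsilon-\xi_t^*|\cF_t]\le\lambda d_\lambda+\kappa|\varepsilon|.
\]
Multiply by $\varepsilon/\lambda=n|\varepsilon|$ and insert the result in (\ref{lin}). Since $V(t,X_t^*+\varepsilon)\le Y_t^\varepsilon$ by (\ref{VY}), we obtain, $P$-a.s.,
\begin{equation}\label{final}
V(t,X_t^*+\varepsilon)-Y_t^*\le\varepsilon\,d_{\operatorname{sgn}(\varepsilon)/n}+\kappa\Big(\frac{|\varepsilon|}n+(n+C_n)\varepsilon^2\Big).
\end{equation}
Outside one $P$-null set, (\ref{final}) holds for all $n$ and all rational $\varepsilon$ with $0<|\varepsilon|\le1$. By continuity of $V(t,\cdot)$, it then holds for all real $\varepsilon$ in this range. Divide by $|\varepsilon|$, let $\varepsilon\to0$ from either side, and then let $n\to\infty$. In view of (\ref{pd}), $P$-a.s.\ on $\{Y_t^*=V(t,X_t^*)\}$,
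\begin{equation}\label{dini}
\begin{aligned}
\limsup_{\varepsilon\downarrow0}\frac{V(t,X_t^*+\varepsilon)-V(t,X_t^*)}\varepsilon&\le\bar p_t,\\
\liminf_{\varepsilon\uparrow0}\frac{V(t,X_t^*+\varepsilon)-V(t,X_t^*)}\varepsilon&\ge\underline p_t.
\end{aligned}
\end{equation}
Any element of the sub-jet is at most the first of these limits and at least the second, so it lies in $[\underline p_t,\bar p_t]$. Where $\underline p_t=\bar p_t$, (\ref{dini}) says exactly that the common value lies in the super-jet.
\end{proof}

The endpoints found in Step 1 do not depend on $P$. This gives a quasi-sure form of the result.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the extrema defining $\underline p_t$ and $\bar p_t$ are attained in $\cP^*(t,P)$. With $d^-$ and $d^+$ from Step 1 in their place, (\ref{jets}) holds q.s.\ on $\{Y_t^*=V(t,X_t^*)\}$ for each fixed $t$.
\end{corollary}

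\begin{proof}
Attainment follows from (\ref{pQ}) and Proposition \ref{p2}. The limits in (\ref{dini}) can be taken along rational $\varepsilon$. Hence the subset of $\{Y_t^*=V(t,X_t^*)\}$ on which (\ref{dini}) fails for $d^\pm$ is measurable, and it is null for every $P\in\cP$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal., 34 (2011), 139-161.

\bibitem{EH} N. El Karoui, S.-J. Huang, A general result of existence and uniqueness of backward stochastic differential equations, in: Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman (1997), 27-36.

\bibitem{FP} H. F\"ollmer, I. Penner, Convex risk measures and the dynamics of their penalty functions, Statist. Decisions, 24 (2006), 61-96.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim., 54 (2016), 918-945.

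\bibitem{HJL} M. Hu, S. Ji, X. Li, Dynamic programming principle and Hamilton-Jacobi-Bellman equation under nonlinear expectation, ESAIM Control Optim. Calc. Var., 28 (2022), article 25.

\bibitem{HJPS} M. Hu, S. Ji, S. Peng, Y. Song, Comparison theorem, Feynman-Kac formula and Girsanov transformation for BSDEs driven by $G$-Brownian motion, Stochastic Process. Appl., 124 (2014), 1170-1195.

\bibitem{HP} M. Hu, S. Peng, On representation theorem of $G$-expectations and paths of $G$-Brownian motion, Acta Math. Appl. Sin. Engl. Ser., 25 (2009), 539-546.

\bibitem{Li} X. Li, Relationship between MP and DPP for stochastic recursive optimal control problem under volatility uncertainty, arXiv:2210.05213 (2022).

\bibitem{LH1} X. Li, M. Hu, Maximum principle for stochastic optimal control problem under convex expectation, SIAM J. Control Optim., 63 (2025), 524-545.

\bibitem{LH2} X. Li, M. Hu, Relationship between stochastic maximum principle and dynamic programming principle under convex expectation, arXiv:2409.10987 (2024).

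\bibitem{NSW} T. Nie, J. Shi, Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in general case, arXiv:1603.02595 (2016).

\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer (2019).

\bibitem{R} R. T. Rockafellar, Convex Analysis, Princeton University Press (1970).

\bibitem{YZ} J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB Equations, Springer (1999).

\end{thebibliography}

\end{document}
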